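\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\MI}{\mathrm I}
\newcommand{\rP}{\mathsf P}
\newcommand{\rQ}{\mathsf Q}
\newcommand{\rR}{\mathsf R}
\newcommand{\rS}{\mathsf S}
\newcommand{\tp}{^{\mathsf T}}

\title{A Gram-Free Structural Lower Bound for\\ Quantum Property Estimation with Persistent Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver reads copies of an unknown state one at a time, keeps unlimited classical records, and carries a $K$-dimensional quantum register through the whole experiment. Tao and Shen bounded its information gain per copy by $\zeta(K)+(2K-2)\beta$, where $\zeta$ is a rank-constrained profile of the observables and $\beta$ is their Gram norm. For $M$ orthogonal reflections, the Gram term makes this bound trivial once the register has $\log_2M$ qubits.

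We remove the Gram term for every family of observables. Detecting a perturbation of size $\theta$ requires $\widetilde\Omega(1/(\theta^2\zeta(K^2)))$ copies, for every memory dimension and every full-rank reference state. The hidden factors are logarithmic in $K$ and in the number of copies, and we show that some power of $\ln K$ is necessary. The proof replays one step of the receiver many times through a Petz map. The replayed process has no classical record, so it can store only $O(\ln K)$ nats.

Two consequences follow. For every set of Pauli observables, a persistent register can be replaced by two-copy measurements, using twice as many memory qubits and nearly quadratically many copies. Majorana cross correlations require $\widetilde\Omega(n^2/(k^2\epsilon^2))$ copies with $k$ memory qubits, which answers a question of Tao and Shen up to logarithmic factors.
\end{abstract}

\section{Introduction}

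Many quantum experiments have the same goal: to estimate a list of expectation values $\Tr(\rho G_1),\dots,\Tr(\rho G_M)$ from as few copies of $\rho$ as possible~\cite{Aar18,HKP20}. The cost depends on how much quantum information can be carried from one copy to the next. A register that holds a whole copy can give an exponential saving~\cite{CCHL21}. A smaller register is harder to analyze when it may stay coherent for the entire run, because it can accumulate weak signals from many copies.

Tao and Shen~\cite{TS1} proved a lower bound for this model that depends only on the observable matrices. With a register of dimension $K$, a perturbation of size $\theta$ along an unknown $G_j$ cannot be detected unless
\begin{equation}\label{eq:old}
 N=\Omega\!\left(\frac1{\theta^2\,[\,\zeta(K)+(2K-2)\beta\,]}\right).
\end{equation}
The profile $\zeta(K)$ measures how much of the family survives when one copy is compressed to dimension $K$. The Gram term charges $\beta$ for each direction in which the register could accumulate signal. For $M$ orthogonal reflections $\beta\ge1/M$, so \eqref{eq:old} gives nothing beyond $\Omega(\theta^{-2})$ when $K\ge M$. For a family of polynomial size on $n$ qubits, this happens at $O(\log n)$ memory qubits.

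The same authors later passed this barrier for low-weight Pauli strings~\cite{TS3}. That argument uses hypercontractivity of the family, and its rate drops from $\epsilon^{-2}$ to $\epsilon^{-1}$ at high precision. It leaves open whether the profile controls persistent memory in general. We show that it does, up to logarithms and a doubling of the number of qubits.

\begin{itemize}
\item \textbf{A structural rule without a Gram term.} For every family, the bracket in \eqref{eq:old} can be replaced by $\zeta(K^2)\ln^2K\,\ln(KN)$. A finer version has explicit constants and uses the geometric mean of the budgets at ranks $K$ and $K^2$.
\item \textbf{Arbitrary Pauli sets.} Unlimited coherence time gives at most a polynomial advantage over two-copy measurements with the same register. With twice as many qubits, the two-copy cost is at most quadratic, up to factors polynomial in $\ln(KNM)$.
\item \textbf{The two physical families.} For Majorana cross correlations, we prove a nearly quadratic lower bound against polylogarithmically many memory qubits. The case $K=n^3$ was left open in~\cite{TS1}. For weight-$w$ Paulis, we extend the $\epsilon^{-2}$ rate of~\cite{TS3} to exponentially small $\epsilon$.
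\end{itemize}

Section~\ref{sec:results} states the results and Section~\ref{sec:ideas} outlines the argument. Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and standard tools. Sections~\ref{sec:proof} and~\ref{sec:gram} prove the general bounds, and Sections~\ref{sec:pauli} and~\ref{sec:majorana} apply them.

\section{Main results}\label{sec:results}

A \emph{receiver} uses at most $N\ge1$ copies. It applies an arbitrary instrument to each copy and its register, chosen from all earlier outcomes. Only the quantum dimension $K\ge2$ kept between copies is restricted. We write $k=\log_2K$, and $c,C$ denote positive absolute constants.

\subsection{A general lower bound without the Gram term}

\begin{definition}[Testing data]\label{def:data}
Let $\tau$ be a positive definite state on $\mathbb C^D$. Let $G_1,\dots,G_M$ be Hermitian, with $\|G_j\|_{\rm op}\le1$ and $\Tr(\tau G_j)=0$, and let $p$ be a positive probability vector. The Gram matrix is $\mathsf G=[\sqrt{p_ip_j}\,\Re\Tr(\tau G_iG_j)]_{i,j}$, and $\beta=\|\mathsf G\|_{\rm op}$. The profile is
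\[
 \zeta(q)=\max\Bigl\{\sum_jp_j\Tr(TG_jTG_j):\ T\succeq0,\ \Tr T^2=1,\ \rank T\le q\Bigr\}.
\]
For $0<\theta\le1$ put $\rho_j=\tau+\theta\,\tau^{1/2}G_j\tau^{1/2}$. A receiver with final decision events $E_j$ has \emph{advantage}
\[
 s=\sum_jp_j\bigl[\Pr\nolimits_{\rho_j}(E_j)-\Pr\nolimits_\tau(E_j)\bigr].
\]
The final measurement may depend on $j$. The instruments may not.
\end{definition}

For $\tau=I/D$, these are the $\beta$ and $\zeta$ of~\cite{TS1}. A test with error $\delta$ in the sense of \cite[Theorem~2.2]{TS1} has advantage at least $1-2\delta$ for one of the families $(G_j)$ and $(-G_j)$.

\begin{theorem}[Gram-free testing bound]\label{thm:main}
For all testing data, every receiver with advantage $s>0$ satisfies
\[
 N\ge\frac{c\,s^2}{\theta^2\,\zeta(K^2)\,\ln^2K\,\ln(KN)}.
\]
\end{theorem}

The next form is sharper in applications. Fix an integer $L$ with $2^L>N$, and put $\lambda_*=L+4\ln K$. Define the word moments
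\[
 m_r=\sum_{j_1,\dots,j_r}p_{j_1}\cdots p_{j_r}\,\bigl|\Tr(\tau G_{j_1}\cdots G_{j_r})\bigr|.
\]
Call $\kappa>0$ \emph{admissible} if for each $\lambda\in[L,\lambda_*]$ some even $r\ge2$ satisfies $(e^\lambda m_r)^{1/r}\le\kappa\lambda$. With $\nu=\min\{\Tr\mathsf G,\,2K^2\beta\}\le1$, set
\begin{equation}\label{eq:b}
 b(q)=\zeta(q)+32\sqrt{\beta\nu L\ln K}+\min\{32\,\zeta(q),\,72\,\kappa L\}\ln K .
\end{equation}
The moments are optional, since one may always use the first entry of the minimum.

\begin{theorem}[Finite testing bound]\label{thm:finite}
For every admissible $\kappa$, every receiver with advantage $s>0$ satisfies
\[
 N\ge\frac{s^2}{2\theta^2\sqrt{b(K)\,b(K^2)}}.
\]
\end{theorem}

A receiver \emph{estimates} a family to error $\epsilon$ if, on every state, all its outputs $\widehat\mu_j$ are within $\epsilon$ of $\Tr(\rho G_j)$ with probability at least $2/3$. We assume $0<\epsilon\le1/3$.

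\begin{corollary}[Simultaneous estimates]\label{cor:est}
Let the $G_j$ be traceless reflections and let $\tau=I/D$. For every prior, estimation to error $\epsilon$ requires
\[
 N\ge\frac1{162\,\epsilon^2\sqrt{b(K)b(K^2)}}
 \qquad\text{and}\qquad
 N\ge\frac{c}{\epsilon^2\zeta(K^2)\ln^2K\,\ln(KN)}.
\]
\end{corollary}

The logarithms in Theorem~\ref{thm:main} cannot all be removed.

\begin{proposition}[A power of $\ln K$ is necessary]\label{prop:needed}
For every $M\ge2$ there are $M$ traceless reflections with $\zeta(4^M)\le64/\sqrt M$ under the uniform prior, for which the following holds. For $\tau=I/D$ and every $\theta\le1/M$, a receiver with $K=2^M$ and one common decision event has advantage at least $1/3$ after $O(\theta^{-2}\ln M)$ copies.
\end{proposition}

In this example $N$ is smaller than $1/(\theta^2\zeta(K^2))$ by a factor $\Omega(\sqrt k/\ln k)$.

Our theorems extend \eqref{eq:old} but do not replace it everywhere. When $K\beta=O(\zeta(K))$, as for the complete Pauli family with $K\le D$, the Gram term is harmless and \eqref{eq:old} remains the better bound. The new bounds address the range in which that term dominates.

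\subsection{Arbitrary sets of Pauli observables}

A \emph{two-copy receiver} empties its register after every second copy.

\begin{theorem}[Persistent memory versus two-copy measurements]\label{thm:sim}
Take any set of $M\ge2$ nonidentity Pauli strings. Suppose that a receiver of dimension $K$ estimates it to error $\epsilon$ with $N$ copies. Then a two-copy receiver does the same
\begin{enumerate}
\item[(a)] with dimension $K^2$ and $O(N^2\ln^2(KN)\ln M)$ copies;
\item[(b)] with dimension $K$ and $O(\epsilon^4N^4\ln^4(KN)\ln M)$ copies.
\end{enumerate}
\end{theorem}

In particular, let $k$ and $1/\epsilon$ be polynomial in $n$. A set of $n$-qubit Paulis can be estimated from polynomially many copies with $k$ persistent qubits if and only if this is possible with $k$ qubits that are reset after every pair.

\subsection{Pauli correlations of growing weight}

\begin{corollary}[Exponentially small error]\label{cor:weight}
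Consider all weight-$w$ Pauli strings on $n$ qubits, with the uniform prior. If $w\ge\log_2n$ and $w+k+\log_2(1/\epsilon)\le n/1200$, then estimation requires
\[
 N\ge\frac1{486\,\epsilon^2\sqrt{\zeta(K)\,\zeta(K^2)}}.
\]
\end{corollary}

This bound has no logarithmic loss. By \cite[Corollary~6(b)]{TS3}, $\zeta(K^2)<10\cdot3^{-w}$ when $n\ge100w^2$ and $k\le\frac n2h_2(1/(4w^2))$, where $h_2$ is the binary entropy. For $w=\lceil\log_2n\rceil$ and large $n$, we therefore obtain $\Omega(3^w/\epsilon^2)$ in that memory range for all $\epsilon\ge2^{-cn}$.

\subsection{Majorana cross correlations}

Let $a_1,\dots,a_{2n}$ and $a'_1,\dots,a'_{2n}$ be the Majorana operators of two $n$-mode systems. The cross correlations are the $M=\binom{2n}2^2$ reflections $(\mathrm i a_ua_v)\otimes(\mathrm i a'_{u'}a'_{v'})$ with $u<v$ and $u'<v'$.

\begin{corollary}[Cross correlations at every memory size]\label{cor:maj}
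Let $n\ge2$ and $\ell=\log_2(n/\epsilon)$. Estimating all cross correlations with $k$ memory qubits requires
\[
 N\ge\frac{c\,n^2}{\epsilon^2\,k\,\ell\,(k+\ell)}.
\]
\end{corollary}

At $K=n^3$ this is $\widetilde\Omega(n^2/\epsilon^2)$, where~\cite{TS1} obtained $\Omega(n/\epsilon^2)$. It matches, up to logarithms, the $O(n^2\epsilon^{-2}\ln n)$ cost of memoryless measurements~\cite{BBO20,TS1}. At fixed $\epsilon$, using $n^{o(1)}$ copies requires $n^{1-o(1)}$ memory qubits. This exponent is optimal, since $2n$ qubits allow $O(\epsilon^{-4}\ln n)$ copies~\cite{CGY24}.

\section{Proof ideas}\label{sec:ideas}

\subsection{Slow observables are the obstacle}
Pull the final test backward through the protocol. Each step reduces its squared norm by some amount $\mathcal E$, and we want this loss to pay for the response to the new copy. For a test that the step largely destroys, the profile gives such a bound directly. The difficulty is a test that the step almost preserves, since it can respond at very little loss. The Gram term in \eqref{eq:old} counts the possible directions of this kind.

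\subsection{Replaying one step}
We follow the step by its Petz recovery map, which restores the null state of the register and erases the classical outcome. We then iterate this pair. The best constant relating response to loss is a quadratic form of a resolvent. Expanded as a geometric series, it adds up what the replayed register still knows about one copy after $1,2,3,\dots$ further steps.

\subsection{A capacity bound replaces a dimension count}
The replayed process has no record. The information it holds about all earlier copies is therefore at most $2\ln K$. We convert this information into a bound on the response, at a price set by the profile and by $\sqrt{\beta\nu}$. A separate spectral argument shows that the profile also controls the second quantity.

\section{Related work}\label{sec:related}

\paragraph{Persistent memory.}
Chen, Cotler, Huang and Li~\cite{CCHL21} proved a lower bound in this model for the complete Pauli family. The profile, the Gram norm and the use of backward tests are taken from~\cite{TS1}. The closest technique to ours is in~\cite{TS3}, which proves for weight-$w$ Paulis that
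\begin{equation}\label{eq:ts3}
 N\ge\frac1{21\epsilon^2\zeta(K^2)+6\epsilon\,3^{-w}\alpha_*},\qquad
 \alpha_*\le\Bigl(\frac{34\max(k,w)}n\Bigr)^{w/2}.
\end{equation}
We borrow three ideas from that paper: the Kubo--Martin--Schwinger (KMS) norm with the profile at rank $K^2$, the midpoint identity for its increments, and the use of hypercontractivity. There, the effect of a copy on the stored state is added up linearly over the rounds, which produces the term linear in $\epsilon$. Our replay argument charges it to the loss instead. In~\cite{TS2}, a Fano argument gives the exact orders $\Theta(3^w\epsilon^{-2}\ln M)$ for $w=O(\ln n)$ and polynomial $K$, and $\Theta(n^2\epsilon^{-2}\ln n)$ for cross correlations with $K=O(\sqrt n)$. Those results are sharper than ours in their ranges.

\paragraph{Protocols.}
Chen, Gong and Ye~\cite{CGY24} characterized Pauli estimation when a bounded number of copies is measured at a time, and asked what changes when that number is unbounded. The protocol in Theorem~\ref{thm:sim} is an instance of their minimax and Pauli-conjugation method. Our contribution there is the lower bound to which it is compared. The receiver in Proposition~\ref{prop:needed} is a simple case of Sinha's weak-measurement scheme~\cite{Sinha24}.

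\paragraph{Recovery maps and information bounds.}
The recovery map is due to Petz~\cite{Petz88}. Writing the dual of a Dirichlet form as a sum of correlations is standard for reversible Markov chains~\cite{KV86}. Dividing the capacity of a register among independent inputs is familiar from random access codes~\cite{Nayak99} and from streaming lower bounds~\cite{BGW20}. Table~\ref{tab:compare} compares the resulting bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Family & Earlier bound & This paper\\
\midrule
Arbitrary & $\Omega(\theta^{-2}/(\zeta(K)+K\beta))$ \cite{TS1} & $\widetilde\Omega(\theta^{-2}/\zeta(K^2))$\\
Weight-$w$ Paulis & rate $\epsilon^{-2}$ for $\epsilon\gtrsim\alpha_*$ \cite{TS3} & rate $\epsilon^{-2}$ for $\epsilon\ge2^{-cn}$\\
Cross correlations, $K=n^3$ & $\Omega(n/\epsilon^2)$ \cite{TS1} & $\widetilde\Omega(n^2/\epsilon^2)$\\
\bottomrule
\end{tabular}
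\caption{Lower bounds when the Gram term is large. The second row takes $w=\lceil\log_2n\rceil$ and $k=o(n)$.}
\label{tab:compare}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{The persistent-memory model}
At each classical history, the receiver applies a channel $\Phi$ from $M_K\otimes M_D$ to a direct sum $\bigoplus_aM_K$. The block label $a$ is appended to the history. The initial state does not depend on the source, and a run that stops early is padded to length $N$.

We take the outcome sets to be finite. This loses nothing for our finitely many hypotheses. The continuation from a history is described by finitely many $K\times K$ effects. These effects and the completeness relation are integrals, over the outcome, of a function with values in a finite-dimensional space. Carath\'eodory's theorem, applied from the last round backward, gives finite instruments with the same acceptance probabilities.

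\subsection{The KMS inner product}
For $\sigma\succeq0$ and Hermitian $X,Y$, write $\langle X,Y\rangle_\sigma=\Tr(\sigma^{1/2}X\sigma^{1/2}Y)$, and let $\|\cdot\|_\sigma$ be the associated seminorm. Then $\|X\|_\sigma^2\le\Tr(\sigma X^2)$. Lieb's concavity theorem~\cite{Lieb73} and its monotonicity form~\cite{Petz86} state that
\begin{equation}\label{eq:lieb}
 \|X\|_\sigma^2+\|X\|_{\sigma'}^2\le\|X\|_{\sigma+\sigma'}^2,
 \qquad
 \|\mathcal N^*X\|_\sigma\le\|X\|_{\mathcal N(\sigma)}
\end{equation}
for every channel $\mathcal N$. For a bipartite $\xi\succeq0$ with marginals $\xi_1,\xi_2$,
\begin{equation}\label{eq:corr}
 |\Tr[\xi(X\otimes Z)]|\le\|X\|_{\xi_1}\|Z\|_{\xi_2}.
\end{equation}
For rank-one $\xi$ this is Cauchy--Schwarz in the Schmidt bases. The general case follows by summing and using \eqref{eq:lieb}.

\subsection{Purifications and information}
The canonical purification $|\sigma\rangle$ satisfies $\Tr_2[(I\otimes Y\tp)|\sigma\rangle\langle\sigma|]=\sigma^{1/2}Y\sigma^{1/2}$, with the transpose taken in an eigenbasis of $\sigma$. Transposing all $G_j$ in an eigenbasis of $\tau$ leaves $\zeta$, $\mathsf G$ and $m_r$ unchanged.

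We write $\MI(\cdot:\cdot)$ for quantum mutual information in nats, and use its chain rule and data processing~\cite{Watrous18}. Relative entropy satisfies $\mathrm D(\omega\|\omega')\ge2-2\|\sqrt\omega\sqrt{\omega'}\|_1$. By Uhlmann's theorem, there are thus purifications with $\|\phi-\phi'\|^2\le\mathrm D(\omega\|\omega')$.

Finally, the complex matrix $[\sqrt{p_ip_j}\Tr(\tau G_iG_j)]$ and its conjugate are positive semidefinite and add up to $2\mathsf G$. Each has norm at most $2\beta$. Hence, for any state $\omega$ and operators $O_j$,
\begin{equation}\label{eq:gram}
 O=\sum_j\sqrt{p_j}\,O_j\otimes G_j
 \quad\Longrightarrow\quad
 \Tr[(\omega\otimes\tau)O^*O]\le2\beta\sum_j\Tr(\omega O_j^*O_j).
\end{equation}

\section{Lower bounds with persistent quantum memory}\label{sec:proof}

Throughout this section, $Y_1,\dots,Y_M$ are Hermitian contractions. We set $q=K$ if all of them equal $I$, and $q=K^2$ otherwise. Before Section~\ref{sub:adaptive}, the assumption $\|G_j\|_{\rm op}\le1$ is used only in the statements involving $\kappa$. We will need this in Section~\ref{sec:gram}.

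\subsection{Correlations between a copy and a small register}

Let $\rP$ and $\rQ$ have dimension at most $K$, and let $\rR$ have dimension $D$. For Hermitian $Z_j$ on $\rQ$, put
\[
 W=\sum_jp_j\,Y_j\otimes Z_j\otimes G_j\qquad\text{on }\rP\rQ\rR.
\]

\begin{lemma}[Rank bound]\label{lem:rank}
Every $\xi\succeq0$ on $\rP\rQ\rR$ satisfies
\[
 |\Tr(\xi W)|^2\le\zeta(q)\,\Tr(\xi)\sum_jp_j\|Z_j\|^2_{\xi_\rQ}.
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and \eqref{eq:lieb}, it suffices to treat $\xi$ of rank one. The two operators $\Tr_\rP[\xi(I\pm Y_j)/2]$ are positive and add up to $\xi_{\rQ\rR}$. Apply \eqref{eq:corr} to each, followed by Cauchy--Schwarz and \eqref{eq:lieb}. This gives
\[
 |\Tr[\xi(Y_j\otimes Z_j\otimes G_j)]|\le\|Z_j\|_{\xi_\rQ}\|G_j\|_{\xi_\rR}.
\]
Since $\rank\xi_\rR\le K^2$, we have $\sum_jp_j\|G_j\|^2_{\xi_\rR}\le\zeta(K^2)\Tr\xi$, and Cauchy--Schwarz in $j$ finishes the proof. If all $Y_j=I$, trace out $\rP$ before reducing to rank one. Then $\rank\xi_\rR\le K$.
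\end{proof}

The correlation is much smaller when $\rR$ is nearly independent of the other two systems.

\begin{lemma}[From information to correlation]\label{lem:info}
Let $\omega$ be a state on $\rP\rQ\rR$ with $\omega_\rR=\tau$. Put
\[
 \iota=\MI(\rP\rQ:\rR)_\omega,\qquad
 u=\sum_jp_j\|Z_j\|_{\omega_\rQ}^2,\qquad
 v=\sum_jp_j\Tr(\omega_\rQ Z_j^2).
\]
Then
\begin{equation}\label{eq:infoA}
 \Tr(\omega W)\le2\sqrt{2\beta v\iota}+2\sqrt{\zeta(q)u\iota}.
\end{equation}
If the $Z_j$ are contractions and $\kappa$ is admissible, then also
\begin{equation}\label{eq:infoB}
 \Tr(\omega W)\le2\sqrt{2\beta v\iota}+\kappa(L+2)\iota+\kappa(3+2\lambda_*)e^{-L}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega^0=\omega_{\rP\rQ}\otimes\tau$, so that $\iota=\mathrm D(\omega\|\omega^0)$. The $G_j$ are centered, so $\Tr(\omega^0W)=0$. By \eqref{eq:gram}, $\Tr(\omega^0W^2)\le2\beta v$.

Choose purifications $\phi,\phi^0$ such that $\chi=\phi-\phi^0$ has $\|\chi\|^2\le\iota$. Then
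\[
 \Tr(\omega W)=2\Re\langle\chi,W\phi^0\rangle+\langle\chi,W\chi\rangle .
\]
The first term is at most $2\sqrt{2\beta v\iota}$. Let $\xi$ be the marginal of $\chi\chi^*$ on $\rP\rQ\rR$. Then $\Tr\xi\le\iota$ and $\xi\preceq2\omega+2\omega^0$, so $\xi_\rQ\preceq4\omega_\rQ$. Lemma~\ref{lem:rank} bounds the second term by $\sqrt{4\zeta(q)u\iota}$. This proves \eqref{eq:infoA}.

For \eqref{eq:infoB}, measure $W$. Let $\pi,\pi_0$ be the laws of the outcome $x$ under $\omega,\omega^0$. Data processing gives $\sum_x(\sqrt\pi-\sqrt{\pi_0})^2\le\mathrm D(\pi\|\pi_0)\le\iota$. The same expansion as above gives
\begin{equation}\label{eq:hell}
 \Tr(\omega W)\le2\sqrt{2\beta v\iota}+\sum_x|x|\,\bigl(\sqrt{\pi(x)}-\sqrt{\pi_0(x)}\bigr)^2 .
\end{equation}
Expanding $W^r$ into words shows that $\|\Tr_\rR[(I\otimes\tau)W^r]\|_{\rm op}\le m_r$. Also $\omega\preceq K^2I_{\rP\rQ}\otimes\tau$, as one sees by twirling $\rP\rQ$ over a unitary operator basis that contains $I$. For even $r$ it follows that
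\[
 \E_{\pi_0}x^r\le m_r,\qquad \E_\pi x^r\le K^4m_r .
\]
Put $y=(\min\{|x|/\kappa,\lambda_*\}-L)_+$, so that
\begin{equation}\label{eq:split}
 |x|\le\kappa L+\kappa y+|x|\,\mathbf 1\{|x|>\kappa\lambda_*\}.
\end{equation}
By admissibility and Markov's inequality, $\pi_0(y>z)\le e^{-L-z}$ for $z\ge0$. Hence $\E_{\pi_0}y\le e^{-L}$ and $\E_{\pi_0}e^{y/2}\le1+e^{-L}$. The variational formula for relative entropy then gives $\E_\pi y\le2\iota+2e^{-L}$. With the exponent $r$ belonging to $\lambda_*$, the last term of \eqref{eq:split} has mean at most
\[
 K^4m_r(\kappa\lambda_*)^{1-r}\le\kappa\lambda_*e^{-L}
\]
under either law. Insert \eqref{eq:split} into \eqref{eq:hell}, and use $(\sqrt\pi-\sqrt{\pi_0})^2\le\pi+\pi_0$ on its last two terms.
\end{proof}

\subsection{The replayed channel}

Fix an instrument $\Phi$ and a state $\sigma$ of the entering register. Define
\[
 \mathcal N(O)=\Phi(O\otimes\tau),\qquad
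 \mathcal M_j(O)=\Phi(O\otimes\tau^{1/2}G_j\tau^{1/2}),\qquad
 \sigma'=\mathcal N(\sigma).
\]
The channel under the source $\rho_j$ is $\mathcal N+\theta\mathcal M_j$. The \emph{loss} of an output observable $X$ is
\[
 \mathcal E(X)=\|X\|_{\sigma'}^2-\|\mathcal N^*X\|_\sigma^2\ge0 .
\]
We want to bound $\sum_jp_j\langle Y_j,\mathcal M_j^*X_j\rangle_\sigma$ by the losses of the $X_j$. Since $\tau$ is positive definite, $\Phi$ maps operators supported on $\operatorname{supp}\sigma\otimes\mathbb C^D$ to operators supported on $\operatorname{supp}\sigma'$. The quantities above depend only on compressions to these supports. We may therefore assume that $\sigma$ and $\sigma'$ are invertible.

Define
\[
 \Pi(O)=\sigma'^{-1/2}\,\Phi\bigl((\sigma\otimes\tau)^{1/2}O(\sigma\otimes\tau)^{1/2}\bigr)\,\sigma'^{-1/2},
 \qquad \mathcal T=\mathcal N^*\Pi,
 \qquad c_j=\Pi(Y_j\otimes G_j).
\]
Both maps are unital and completely positive, and $\Tr[\sigma\mathcal T(O)]=\Tr[(\sigma\otimes\tau)O]$. Directly from the definitions,
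\begin{equation}\label{eq:adj}
 \langle\Pi(Y\otimes I),X\rangle_{\sigma'}=\langle Y,\mathcal N^*X\rangle_\sigma,
 \qquad
 \langle c_j,X\rangle_{\sigma'}=\langle Y_j,\mathcal M_j^*X\rangle_\sigma .
\end{equation}
Let $\mathcal R(O)=\sigma^{1/2}\mathcal N^*(\sigma'^{-1/2}O\sigma'^{-1/2})\sigma^{1/2}$ be the Petz channel. The \emph{replayed channel} is $\mathcal C=\mathcal R\Phi$. Its output is the register alone, and
\begin{equation}\label{eq:replay}
 \mathcal C\bigl((\sigma\otimes\tau)^{1/2}O(\sigma\otimes\tau)^{1/2}\bigr)=\sigma^{1/2}\mathcal T(O)\sigma^{1/2}.
\end{equation}
In particular, $\mathcal C_0=\mathcal C(\cdot\otimes\tau)$ fixes $\sigma$. The response that remains after $i$ replays is
\[
 Z_{j,1}=\mathcal T(Y_j\otimes G_j),\qquad Z_{j,i+1}=\mathcal T(Z_{j,i}\otimes I).
\]

\begin{lemma}[Capacity of the replay]\label{lem:cap}
There are states $\omega_1,\omega_2,\dots$ on $\rP\rQ\rR$, with marginals $\sigma$ on $\rQ$ and $\tau$ on $\rR$, such that for every Hermitian $Z$,
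\[
 \langle Z_{j,i},Z\rangle_\sigma=\Tr[\omega_i(Y_j\tp\otimes Z\otimes G_j\tp)],
 \qquad\text{and}\qquad
 \sum_{i\ge1}\MI(\rP\rQ:\rR)_{\omega_i}\le2\ln K .
\]
\end{lemma}

\begin{proof}
Start from $|\sigma\rangle_{\rQ\rP}|\tau\rangle_{\rS\rR}$. Apply $\mathcal C$ to $\rQ\rS$, and then apply $\mathcal C_0^{\,i-1}$ to $\rQ$. Call the result $\omega_i$. The marginals and the first identity follow from \eqref{eq:replay}.

Let $a_i$ be the value of $\MI(\rP:\rQ)$ after applying $\mathcal C_0^{\,i}$ to $|\sigma\rangle_{\rQ\rP}$. Then $a_0\le2\ln K$, and $\MI(\rP:\rQ)_{\omega_i}=a_i$. The state $\omega_1$ is an extension of $\sigma$, so it can be obtained from $|\sigma\rangle_{\rQ\rP}$ by a channel from $\rP$ to $\rP\rR$. This channel commutes with $\mathcal C_0^{\,i-1}$, and data processing gives $\MI(\rP\rR:\rQ)_{\omega_i}\le a_{i-1}$. The systems $\rP$ and $\rR$ are independent in $\omega_i$. By the chain rule,
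\[
 \MI(\rP\rQ:\rR)_{\omega_i}=\MI(\rP\rR:\rQ)_{\omega_i}-\MI(\rP:\rQ)_{\omega_i}\le a_{i-1}-a_i .
\]
The sum telescopes.
\end{proof}

\begin{lemma}[Variance of an averaged response]\label{lem:var}
For a finite nonempty set $J$ of positive integers, let $\bar Z_j=|J|^{-1}\sum_{i\in J}Z_{j,i}$. Then $\sum_jp_j\Tr(\sigma\bar Z_j^2)\le\nu/|J|$.
\end{lemma}

\begin{proof}
Fix $x\in\mathbb C^M$ and let $O=\sum_jx_j\sqrt{p_j}\,Y_j\otimes G_j$. Set $S_i=0$ for $i>\max J$, and recursively $S_i=\mathcal T(S_{i+1}\otimes I+\mathbf 1_{i\in J}\,O)$. Then $S_1=|J|\sum_jx_j\sqrt{p_j}\,\bar Z_j$. The Schwarz inequality for $\mathcal T$ gives
\[
 \Tr(\sigma S_i^*S_i)\le\Tr(\sigma S_{i+1}^*S_{i+1})+\mathbf 1_{i\in J}\Tr[(\sigma\otimes\tau)O^*O],
\]
because the cross terms vanish when $\Tr(\tau G_j)=0$. Hence
\[
 \Tr(\sigma S_1^*S_1)\le|J|\,\Tr[(\sigma\otimes\tau)O^*O].
\]
Consider the Gram matrix of the operators $\sqrt{p_j}\,\bar Z_j$ for the inner product $\Tr(\sigma S^*S')$. Taking $x$ to be each coordinate vector bounds its trace by $\Tr\mathsf G/|J|$. By \eqref{eq:gram}, its norm is at most $2\beta/|J|$. Its rank is at most $K^2$, so its trace is also at most $2K^2\beta/|J|$.
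\end{proof}

\subsection{Bounding the response to one new copy}

\begin{proposition}[One-copy bound]\label{prop:one}
For all Hermitian output observables $X_j$,
\begin{equation}\label{eq:one}
 \sum_jp_j\langle Y_j,\mathcal M_j^*X_j\rangle_\sigma
 \le\sqrt{b(q)}\,\Bigl(\sum_jp_j\bigl[\mathcal E(X_j)+N^{-1}\|X_j\|_{\sigma'}^2\bigr]\Bigr)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $A(X)=\Pi(\mathcal N^*X\otimes I)$. By \eqref{eq:adj} and \eqref{eq:lieb}, $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_{\sigma'}$, its spectrum lies in $[0,1]$, and $\mathcal E(X)=\langle X,(1-A)X\rangle_{\sigma'}$. By \eqref{eq:adj} and Cauchy--Schwarz, it suffices to prove
\begin{equation}\label{eq:goal}
 \sum_jp_j\langle c_j,(1-A+N^{-1})^{-1}c_j\rangle_{\sigma'}\le b(q).
\end{equation}

\emph{Expanding the resolvent.}
For $z\in[0,1]$ we have $(1-z+N^{-1})\sum_{i=0}^{N-1}z^i\ge1-z^N+z^{N-1}\ge1$. Group the positive exponents into the ranges $[2^{l+2}-3,\,2^{l+3}-4]$. Since $N<2^L$, this gives
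\begin{equation}\label{eq:scalar}
 (1-z+N^{-1})^{-1}\le1+4\sum_{l=0}^{L-1}2^l\,z^{2^{l+2}-3}.
\end{equation}
Let $J_l=\{2^l,\dots,2^{l+1}-1\}$, let $\bar Z_{j,l}$ be the average of $Z_{j,i}$ over $J_l$, and put
\[
 U_l=2^l\sum_jp_j\|\bar Z_{j,l}\|_\sigma^2 .
\]
Since $Z_{j,i}=\mathcal N^*A^{i-1}c_j$, we have $\langle Z_{j,i},Z_{j,i'}\rangle_\sigma=\langle c_j,A^{i+i'-1}c_j\rangle_{\sigma'}$. For $i,i'\in J_l$ the exponent is at most $2^{l+2}-3$. Therefore $\|\bar Z_{j,l}\|_\sigma^2\ge\langle c_j,A^{2^{l+2}-3}c_j\rangle_{\sigma'}$. By \eqref{eq:scalar}, the left side of \eqref{eq:goal} is at most
\begin{equation}\label{eq:twoparts}
 \sum_jp_j\|c_j\|_{\sigma'}^2+4\sum_{l=0}^{L-1}U_l .
\end{equation}

\emph{The immediate response.}
Apply $\Phi$ to the systems $\rQ\rS$ of $|\sigma\rangle_{\rQ\rP}|\tau\rangle_{\rS\rR}$. Let $\xi_a$ be the unnormalized state on outcome $a$, and let $c_{j,a}$ be the corresponding block of $c_j$. By \eqref{eq:adj}, Lemma~\ref{lem:rank} and Cauchy--Schwarz in $a$,
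\[
 \sum_jp_j\|c_j\|_{\sigma'}^2
 =\sum_{a,j}p_j\Tr[\xi_a(Y_j\tp\otimes c_{j,a}\otimes G_j\tp)]
 \le\Bigl(\zeta(q)\sum_jp_j\|c_j\|_{\sigma'}^2\Bigr)^{1/2}.
\]
So the first term of \eqref{eq:twoparts} is at most $\zeta(q)$.

\emph{The stored response.}
Write $\iota_i=\MI(\rP\rQ:\rR)_{\omega_i}$ and $\bar\iota_l=\sum_{i\in J_l}\iota_i$. Lemma~\ref{lem:cap} gives $\sum_l\bar\iota_l\le2\ln K$, hence $\sum_{l<L}\sqrt{\bar\iota_l}\le\sqrt{2L\ln K}$. It also gives
\[
 U_l=\sum_{i\in J_l}\Tr\Bigl[\omega_i\sum_jp_j\,Y_j\tp\otimes\bar Z_{j,l}\otimes G_j\tp\Bigr].
\]
Apply \eqref{eq:infoA} to each summand, with $u=2^{-l}U_l$ and, by Lemma~\ref{lem:var}, $v\le2^{-l}\nu$. Since $\sum_{i\in J_l}\sqrt{\iota_i}\le\sqrt{2^l\bar\iota_l}$,
\[
 U_l\le2\sqrt{2\beta\nu\bar\iota_l}+2\sqrt{\zeta(q)U_l\bar\iota_l}
 \le2\sqrt{2\beta\nu\bar\iota_l}+\tfrac12U_l+2\zeta(q)\bar\iota_l .
\]
Rearranging and summing over $l$ gives
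\begin{equation}\label{eq:UA}
 \sum_lU_l\le8\sqrt{\beta\nu L\ln K}+8\zeta(q)\ln K .
\end{equation}
If the $G_j$ are contractions, so are the $\bar Z_{j,l}$, because $\mathcal T$ is unital and positive. We may then use \eqref{eq:infoB} instead:
\begin{align}
 \sum_lU_l&\le4\sqrt{\beta\nu L\ln K}+2\kappa(L+2)\ln K+\kappa(3+2\lambda_*)(2/e)^L\notag\\
 &\le4\sqrt{\beta\nu L\ln K}+18\kappa L\ln K. \label{eq:UB}
\end{align}
The last step uses $L\ge1$ and $K\ge2$. Substituting the better of \eqref{eq:UA} and \eqref{eq:UB} into \eqref{eq:twoparts} proves \eqref{eq:goal}.
\end{proof}

\subsection{Extending the bound to an adaptive experiment}\label{sub:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\sigma_t$ be the joint state of the record and the register after $t$ copies of $\tau$. Let $\mathcal N_t$, $\mathcal M_{j,t}$ and $\mathcal E_t$ denote the maps and the loss of round $t$, acting on the direct sum over all histories. Apply \eqref{eq:one} to the normalized register state at each history of positive null probability. Averaging over histories and using Cauchy--Schwarz shows that \eqref{eq:one} also holds for the whole round, with $\sigma=\sigma_{t-1}$. Histories of zero null probability contribute nothing to either side.

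Let $F_j$ be the final effect of the event $E_j$. Define Hermitian contractions by
\[
 H_{j,N}=2F_j-I,\qquad H_{j,t-1}=(\mathcal N_t+\theta\mathcal M_{j,t})^*H_{j,t},
\]
and put
\[
 x^2=\sum_{t=1}^N\sum_jp_j\bigl[\mathcal E_t(H_{j,t})+N^{-1}\|H_{j,t}\|_{\sigma_t}^2\bigr].
\]
We have $\Tr(\sigma_0H_{j,0})=2\Pr_{\rho_j}(E_j)-1$ and $\Tr(\sigma_NH_{j,N})=2\Pr_\tau(E_j)-1$. Telescope between these values, and apply \eqref{eq:one} with $Y_j=I$:
\begin{equation}\label{eq:adv}
 2s=\theta\sum_{t,j}p_j\langle I,\mathcal M_{j,t}^*H_{j,t}\rangle_{\sigma_{t-1}}\le\theta\sqrt{Nb(K)}\;x .
\end{equation}

It remains to bound $x$. The midpoint $Y_{j,t}=\frac12(H_{j,t-1}+\mathcal N_t^*H_{j,t})$ is a Hermitian contraction. Factoring a difference of squares gives
\[
 \mathcal E_t(H_{j,t})=\|H_{j,t}\|_{\sigma_t}^2-\|H_{j,t-1}\|_{\sigma_{t-1}}^2
 +2\theta\langle Y_{j,t},\mathcal M_{j,t}^*H_{j,t}\rangle_{\sigma_{t-1}} .
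\]
Every squared norm here is at most one. Summing and applying \eqref{eq:one} again yields $x^2\le2+2\theta\sqrt{Nb(K^2)}\,x$. Hence $x\le\sqrt2+2\theta\sqrt{Nb(K^2)}$, and \eqref{eq:adv} becomes
\[
 2s\le\theta\sqrt{2Nb(K)}+2\theta^2N\sqrt{b(K)b(K^2)} .
\]
One of the two terms is at least $s$. Since $s\le1$ and $b(K)\le b(K^2)$, either case gives the theorem.
\end{proof}

\section{Absorbing the Gram spectrum into the profile}\label{sec:gram}

\subsection{The profile bounds every Gram eigenvalue}

Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\mathsf G$, with real orthonormal eigenvectors $e_i$. Put $B_i=\sum_je_i(j)\sqrt{p_j}\,G_j$. These matrices are Hermitian, and
\begin{equation}\label{eq:diag}
 \Tr(\tau B_i^2)=\beta_i,\qquad \sum_jp_j\Tr(TG_jTG_j)=\sum_i\Tr(TB_iTB_i).
\end{equation}

\begin{lemma}[Decay of the Gram spectrum]\label{lem:decay}
For every $i$, we have $\sqrt i\,\beta_i\le3\zeta(i)$.
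\end{lemma}

\begin{proof}
Every summand on the right of \eqref{eq:diag} is nonnegative when $T\succeq0$. Projecting onto an extreme eigenvector of $B_1$ gives $\zeta(1)\ge\|B_1\|_{\rm op}^2\ge\beta_1$.

Now let $r=i-1\ge1$, and assume $\beta_r>0$. Choose a unit vector $\psi$ with $\langle\psi,\sum_{h\le r}B_h^2\psi\rangle\ge r\beta_r$. Set
\[
 S=\sum_{h\le r}B_h\psi\psi^*B_h,\qquad T=\psi\psi^*+S/\|S\|_2 .
\]
Then $\rank T\le i$ and $\|T\|_2\le2$. Keeping only the cross terms gives $\sum_{h\le r}\Tr(TB_hTB_h)\ge2\|S\|_2$. Therefore
\[
 \zeta(i)\ge\frac{\|S\|_2}2\ge\frac{\Tr S}{2\sqrt r}\ge\frac{\sqrt r\,\beta_r}2\ge\frac{\sqrt i\,\beta_i}{2\sqrt2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=\lceil\log_2(N+1)\rceil$. Partition the indices $i<K^2$ into dyadic ranges, and place all $i\ge K^2$ in one further group. There are $g\le2k+2$ groups. For a group $\Gamma$, define
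\[
 G_j^\Gamma=p_j^{-1/2}\sum_{i\in\Gamma}e_i(j)B_i,\qquad\text{so that}\qquad G_j=\sum_\Gamma G_j^\Gamma .
\]
Each family $(G_j^\Gamma)_j$ is Hermitian and centered. Its nonzero Gram eigenvalues are among the $\beta_i$ with $i\in\Gamma$. Its profile is at most $\zeta$, because it retains only some summands of \eqref{eq:diag}.

We bound the product $\beta\nu$ of each family by Lemma~\ref{lem:decay}. For a dyadic range starting at $2^a$, it is at most $2^a\beta_{2^a}^2\le9\zeta(K^2)^2$. For the last group, it is at most $2K^2\beta_{K^2}^2\le18\zeta(K^2)^2$.

The proof of \eqref{eq:one} through \eqref{eq:UA} did not require the $G_j$ to be contractions. Thus \eqref{eq:one} holds for each family with $C\zeta(K^2)\ln(KN)$ in place of $b(q)$. Its left side is linear in the family, while $\mathcal E$ and $\sigma'$ do not depend on the family. Adding the $g$ inequalities proves \eqref{eq:one} for the original family, with $b(q)$ replaced by $Cg^2\zeta(K^2)\ln(KN)$. The argument of Section~\ref{sub:adaptive} now applies with this value for both budgets.
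\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
Take $\theta=3\epsilon$ and $E_j=\{\widehat\mu_j>3\epsilon/2\}$. The mean of $G_j$ is $0$ under $\tau$ and $3\epsilon$ under $\rho_j$. Hence $s\ge1/3$, and the two theorems apply.
\end{proof}

\subsection{Why a logarithmic loss remains}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
By Hastings' theorem~\cite{Hastings07}, for all large $d$ there are unitaries $U_1,\dots,U_M$ on $\mathbb C^d$ such that the map $S\mapsto\frac1{2M}\sum_j(U_jSU_j^*+U_j^*SU_j)$ has Hilbert--Schmidt operator norm at most $2/\sqrt M$ on traceless matrices. Put $q=4^M$, take $d\ge q\sqrt M$, and let
\[
 G_j=\begin{pmatrix}0&U_j\\U_j^*&0\end{pmatrix}.
\]
For a feasible $T$, let $S$ be the sum of its two diagonal blocks. Then $T\preceq2I_2\otimes S$, $\|S\|_2^2\le2$ and $\rank S\le2q$. It follows that
\[
 \frac1M\sum_j\Tr(TG_jTG_j)\le\frac8M\sum_j\Tr(SU_jSU_j^*)\le16\Bigl(\frac2{\sqrt M}+\frac{2q}d\Bigr)\le\frac{64}{\sqrt M}.
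\]

Let $t=\lceil400/\theta^2\rceil$ and $\gamma=1/(\theta t)$. The receiver starts with $M$ qubits in the state $|0\rangle$. To each of $t$ copies it applies $\exp(-\mathrm i\gamma X_j\otimes G_j)$ for $j=1,\dots,M$ in order, where $X_j$ is the Pauli $X$ on qubit $j$. It then measures all the qubits.

To find the law of qubit $j$, we may measure the other qubits in the $X$ basis at the start, since this commutes with every coupling. Each copy is then conjugated by a fixed unitary $V$, with $\|V-I\|_{\rm op}\le\gamma M\le1/400$, before it meets qubit $j$. That qubit reads $1$ with probability $\E\sin^2(\gamma\Sigma)$, where $\Sigma$ is a sum of $t$ independent signs of mean $\Tr(V\rho V^*G_j)$.

The variance of $\gamma\Sigma$ is at most $1/400$. Its mean is $0$ under $\tau$ and lies in $[0.995,1]$ under $\rho_j$. The probability of reading $1$ is therefore at most $1/400$ under $\tau$, and at least $\sin^2(0.995)-1/20>0.6$ under $\rho_j$. Repeat the experiment $O(\ln M)$ times, and accept if some qubit reads $1$ in more than a third of the runs. Hoeffding's inequality and a union bound complete the proof.
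\end{proof}

\section{Pauli estimation with persistent quantum memory}\label{sec:pauli}

Here $\tau=I/D$. For Pauli strings $P,G$, define the sign $\chi(P,G)$ by $PGP=\chi(P,G)G$.

\subsection{Replacing persistent memory by two-copy measurements}

Put $f_j(T)=\Tr(TG_jTG_j)$ and
\[
 \delta(q)=\min_p\max_T\sum_jp_jf_j(T)^2,
\]
where $p$ ranges over all probability vectors and $T$ over the matrices feasible for $\zeta(q)$.

\begin{lemma}[Two-copy protocol, after \cite{CGY24}]\label{lem:two}
A two-copy receiver of dimension $q$ estimates the Pauli set to error $\epsilon$ with $O(\ln M/(\epsilon^4\delta(q)))$ copies.
\end{lemma}

\begin{proof}
By the minimax theorem, there is a distribution on feasible $T$ with $\E f_j(T)^2\ge\delta(q)$ for every $j$. For each pair of copies, draw $T$. Apply to the first copy the instrument with Kraus operators $TP/\sqrt D$, indexed by all Pauli strings $P$. It is complete because $\sum_PPT^2P=DI$, and its output lies in the range of $T$, which has dimension at most $q$. On this output and the second copy, measure the commuting observables $G_j\otimes G_j$, with outcomes $o_j$.

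Write $\mu_j=\Tr(\rho G_j)$. Since $D^{-1}\sum_P\chi(P,G_j)P\rho P=\mu_jG_j$, we have
\[
 \E[\chi(P,G_j)\,o_j\mid T]=f_j(T)\,\mu_j^2 .
\]
Thus $f_j(T)\chi(P,G_j)o_j/\E f_j(T)^2$ has mean $\mu_j^2$ and second moment at most $1/\delta(q)$. Within the stated budget, a median of means gives all $|\mu_j|$ to error $\epsilon/3$ with probability $9/10$. By \cite[Theorem~2]{CGY24}, such magnitudes can be turned into signed estimates of error $\epsilon$, with probability $9/10$, using $O(\epsilon^{-4}\ln M)$ single-copy measurements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $\Lambda=\ln(KN)$, and take the least allowed $L$. For $q\in\{K,K^2\}$, use a prior attaining $\delta(q)$ and discard its zero entries. Cauchy--Schwarz gives $\zeta(q)\le\sqrt{\delta(q)}$. Projecting onto an eigenvector of $G_j$ gives $p_j\le\delta(q)$, so $\beta=\max_jp_j\le\delta(q)$. Hence $b(q)\le C\Lambda\sqrt{\delta(q)}$.

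For $q=K^2$, Corollary~\ref{cor:est} now gives $1/\delta(K^2)\le C(\epsilon^2N\Lambda)^2$. For $q=K$, use also $b(K^2)\le C\Lambda$ to get $1/\delta(K)\le C(\epsilon^2N\Lambda)^4$. Both claims follow from Lemma~\ref{lem:two}.
\end{proof}

\subsection{Word moments at growing weight}

\begin{proof}[Proof of Corollary~\ref{cor:weight}]
The test $T=|0^n\rangle\langle0^n|$ shows that $\zeta(q)\ge3^{-w}$. We may therefore assume $N<3^w/\epsilon^2$ and take $L=\lceil\log_2(3^w/\epsilon^2)\rceil$. The hypothesis then gives $\lambda_*+w\le n/300$.

The moment $m_r$ is the probability that a product of $r$ random members of the family is a scalar. Hence $m_r=\E f(P)^r$, where $P$ is a uniform Pauli string and $f(P)=M^{-1}\sum_j\chi(P,G_j)$. This function has degree $w$ on a product of uniform four-point spaces, and $\|f\|_2=M^{-1/2}$. Hypercontractivity on such spaces gives $\|f\|_r\le(2\sqrt r)^w\|f\|_2$ \cite[Theorem~10.21]{OD14}.

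Choose $r=2\lceil\lambda/w\rceil$ and use $M=3^w\binom nw\ge(3n/w)^w$. For $L\le\lambda\le\lambda_*$,
\[
 (e^\lambda m_r)^{1/r}\le\Bigl(\frac{8e(\lambda+w)}{3n}\Bigr)^{w/2}\le6^{-w}.
\]
So $\kappa=6^{-w}/L$ is admissible. Also $\sqrt\beta=M^{-1/2}\le6^{-w}$, and $L$ and $\ln K$ are at most $n/300\le2^w/300$. Each of the last two terms of \eqref{eq:b} is thus at most $3^{-w}$. Therefore $b(q)\le3\zeta(q)$, and Corollary~\ref{cor:est} gives the claim.
\end{proof}

\section{Majorana cross correlations with large memory}\label{sec:majorana}

We use the following profile estimate from \cite[Theorem~9.1 and Proposition~9.2]{TS1}. For the uniform prior, every $q\ge1$ and every integer $h\ge2$,
\begin{equation}\label{eq:majprofile}
 \zeta(q)\le\tfrac23(1+e)^2\,h^2n^2q^{2/h}/M .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:maj}]
We may assume $N<n^2/\epsilon^2$ and take $L=\lceil2\ell\rceil$. Since $M\ge n^4$, choosing $h=\lceil2k\rceil$ in \eqref{eq:majprofile} gives $\zeta(K^2)\le Ck^2/n^2$. Orthogonality gives $\sqrt\beta=M^{-1/2}\le n^{-2}$.

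A product of cross correlations has normalized trace of modulus one if every Majorana occurs an even number of times, and trace zero otherwise. Hence $m_r=\E f^r$, where
\[
 f=\frac1M\Bigl(\sum_{u<v}x_ux_v\Bigr)\Bigl(\sum_{u<v}x'_ux'_v\Bigr)
\]
and the $x_u,x'_u$ are independent uniform signs. This polynomial has degree four and $\|f\|_2=M^{-1/2}$. Bonami's inequality \cite[Theorem~9.21]{OD14} gives $m_r^{1/r}\le r^2/n^2$ for even $r$.

For $\lambda\ge1$, take $r=2\lceil\lambda/2\rceil\in[\lambda,2\lambda]$. Then $(e^\lambda m_r)^{1/r}\le4e\lambda^2/n^2$, so $\kappa=4e\lambda_*/n^2$ is admissible. Substituting into \eqref{eq:b},
\[
 b(K^2)\le\frac C{n^2}\Bigl(k^2+\sqrt{k\ell}+k\ell(k+\ell)\Bigr)\le\frac{C\,k\ell(k+\ell)}{n^2}.
\]
Corollary~\ref{cor:est} completes the proof.
\end{proof}

\section{Discussion}

A register can accumulate signal in many directions at once, but it cannot keep all of them for long. Counting the directions gives a cost linear in $K$. Measuring the information they retain gives a cost logarithmic in $K$.

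Two gaps remain. First, we have not proved Theorem~\ref{thm:main} with $\zeta(K)$ in place of $\zeta(K^2)$. The response \eqref{eq:adv} already uses rank $K$, but the midpoint in the loss estimate depends on $j$, and this forces rank $K^2$. Second, our loss of $\ln^2K\,\ln(KN)$ exceeds the loss that Proposition~\ref{prop:needed} shows to be necessary. We also do not recover the extra factor $\ln M$ that~\cite{TS2} obtains for small registers.

\section{Conclusion}

For every family of observables, the rank-constrained profile alone limits what a persistent register can learn, up to logarithms and a factor of two in the number of qubits. The bound remains informative when the memory dimension far exceeds the number of observables. For Pauli sets, it shows that long coherence times give at most a polynomial saving over two-copy measurements.

\end{document}
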